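\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rc{\mathbb{R}}
\def\one{\mathbf{1}}
\def\fl{\operatorname{fl}}
\def\eps{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Accuracy of inverse iteration in the small coordinates of
eigenvectors of symmetric band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical error bounds for a computed eigenvector are normwise, and
say nothing about a coordinate that lies below the machine precision $u$.
Inverse iteration has nevertheless been observed to deliver such
coordinates with many correct digits. Osipov conjectured that it does so
for a class of tridiagonal matrices with monotone diagonal.

We prove coordinatewise error bounds for the unmodified method, with
partial pivoting, on all symmetric band matrices. We assume the standard
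rounding model without underflow, nonzero pivots, a starting vector that is
not almost orthogonal to the eigenvector, and a gap $g$ around the
eigenvalue that is large compared with the errors. Let the matrix have order $n$
and norm at most one, and let the shifts be accurate to $O(u)$. For every
irreducible tridiagonal matrix, the first and last coordinates are eventually
obtained with relative error $O(n^{3/2}u/g)$, however small they are. For
any fixed bandwidth $w$, the eventual error in each coordinate is
$O(n^3u/\eps^2)$ times the largest magnitude that this coordinate can have
after a symmetric perturbation of bandwidth $2w$ and norm $\eps\le g/3$.
The exponent $2$ cannot be lowered. A similar bound holds for Gaussian
elimination applied to a symmetric banded linear system.
\end{abstract}

\noindent
{\bf Math subject classification:} 65F15, 65F05, 65G50

\section{Introduction}
\label{sec_intro}

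Inverse iteration, also called the Shifted Inverse Power Method, is the
traditional way to obtain an eigenvector of a band matrix from a computed
eigenvalue. Its behavior in floating point arithmetic is well understood
as long as the error is measured in norm (see \cite{Wilkinson},
\cite{Ipsen}). Up to a power of the dimension, this error is at most
$u/g$, where $u$ is the machine precision and $g$ is the gap around the
eigenvalue, relative to the norm of the matrix. Such a bound allows a
coordinate of size $10^{-50}$ to be returned as $10^{-16}$.

In a number of computations, the small coordinates are the ones that are
wanted. The weights of a Gaussian quadrature are proportional to squares of first
coordinates \cite{GolubWelsch}. The tiny eigenvalues of the truncated
Fourier transform are recovered from the first coordinates of
eigenvectors of a tridiagonal matrix (see \cite{Osipov}). The algorithm of Shen
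and Serkh \cite{ShenSerkh} for the Airy integral operator relies on
entrywise accurate eigenvectors of a five-diagonal matrix.

Osipov \cite{Osipov} analyzed a two-sided recurrence for tridiagonal
matrices with unit off-diagonal entries and increasing diagonal. He also
found experimentally that plain inverse iteration is just as accurate if
it is continued long enough, and left this as Conjecture~2 of
\cite{Osipov}. Band matrices are mentioned in Remark~2 of that paper, but
are not analyzed there.

Below, we explain this behavior of inverse iteration for arbitrary
symmetric band matrices. We say that $A$ has \emph{bandwidth} $w\ge1$ if
$A_{ij}=0$ whenever $|i-j|>w$, and we work under the following hypotheses
(the algorithm is spelled out in Section~\ref{sec_tools}).
\begin{itemize}
\item[(H1)] $A$ is a real symmetric $n\times n$ matrix of bandwidth $w$,
$n\ge2$, scaled so that $\|A\|\le1$. The number $\lambda$ is a simple
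eigenvalue of $A$, at distance $g$ from the rest of the spectrum, and $X$
is a corresponding unit eigenvector.
\item[(H2)] The vectors $v^{(1)},v^{(2)},\dots$ are computed from $v^{(0)}\ne0$
by inverse iteration, using Gaussian elimination with partial pivoting,
with machine precision $u$. All shifts lie within $\delta$ of $\lambda$.
There is no underflow or overflow, and no pivot is exactly zero. In the
error bounds, the sign of $v^{(t)}$ is chosen so that $X^Tv^{(t)}\ge0$.
\end{itemize}

Our first result covers every irreducible tridiagonal matrix.

\begin{thm}
\label{thm_jacobi}
There is an absolute constant $C$ with the following property. Suppose
that {\rm(H1), (H2)} hold with $w=1$, and that $A_{i,i+1}\ne0$ for all $i<n$.
Suppose also that
\begin{align}
\Lambda=C\cdot\frac{n\,(\delta+\sqrt n\,u)}{g}<1,
\qquad |X^Tv^{(0)}|\ge\Lambda\|v^{(0)}\|,
\end{align}
and that the numbers $\Omega_1,\dots,\Omega_n$ are given by
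\begin{align}
\Omega_i=\min\Big\{\max_{j\le i}|X_j|,\ \max_{j\ge i}|X_j|\Big\}.
\label{eq_Omega}
\end{align}
Then, for every $t\ge2$ and every $i$,
\begin{align}
|v^{(t)}_i-X_i|\le\Lambda\cdot\Omega_i+\Lambda^{t-1}.
\label{eq_jacobi}
\end{align}
In particular, $X_1$ is evaluated with relative error at most $2\Lambda$
as soon as $t\ge2+\log|X_1|/\log\Lambda$, and likewise for $X_n$.
\end{thm}

\begin{remark}
Theorem~\ref{thm_jacobi} proves the main assertion of Osipov's conjecture,
with no assumption of monotonicity, definiteness, or diagonal dominance,
and with no lower bound on the off-diagonal entries. It differs from the
conjecture in two quantitative respects. The conjectured iteration count
has $\log u$ in place of $\log\Lambda$, and $1$ in place of $2$. Also, the errors
measured in \cite{Osipov} on a special family of matrices are smaller than our
bound, and we do not prove those empirical rates. For general matrices,
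the bound is within a factor $O(\sqrt n)$ of the error caused by rounding a
single entry of $A$ (see Section~\ref{sec_ex1}).
\end{remark}

For $w\ge2$, the bound \eqref{eq_jacobi} is false in general (see
Section~\ref{sec_ex2}). The tail of an eigenvector can now be made of several
modes with different decay rates, and a tiny perturbation can excite a
slow mode that was absent. The error must therefore be compared with what the data
determine. For $0<\eps\le g/3$ and a symmetric $E$ with $\|E\|\le\eps$, the
matrix $A+E$ has exactly one eigenvalue within $\eps$ of $\lambda$. We
denote its unit eigenvector by $X(E)$, and put
\begin{align}
h_i(\eps)=\max\big\{|X_i(E)|\ :\ E=E^T\text{ has bandwidth }2w,\
\|E\|\le\eps\big\}.
\end{align}
(The bandwidth $2w$ is that of the upper triangular factor in Gaussian
elimination.) The next theorem is the principal result of this paper.

\begin{thm}
\label{thm_band}
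There is a constant $C$, depending only on $w$, with the following
property. Suppose that {\rm(H1), (H2)} hold, that $0<\eps\le g/3$, and that
\begin{align}
\Lambda=C\cdot\frac{n^3(u+\delta)}{\eps^2}<1,
\qquad |X^Tv^{(0)}|\ge\Lambda\|v^{(0)}\|.
\end{align}
Then, for every $t\ge2$ and every $i$,
\begin{align}
|v^{(t)}_i-X_i|\le\Lambda\cdot h_i(\eps)+\Lambda^{t-1}.
\end{align}
\end{thm}

\begin{remark}
The parameter $\eps$ is not an input of the algorithm. If there is any
admissible $\eps$ for which perturbations of size $\eps$ cannot enlarge
$|X_i|$ more than $K$ times, then the eventual relative error in $X_i$ is at
most $K\Lambda$. Thus, whenever the data determine the \emph{order of
magnitude} of a coordinate, inverse iteration finds its \emph{digits}, in
a precision that does not depend on the magnitude. The power $\eps^{-2}$ is
best possible in the standard rounding model (Theorem~\ref{thm_sharp}). We
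have not tried to optimize the power of $n$ or the dependence on $w$.
\end{remark}

The same argument gives a coordinatewise bound for a single application of
Gaussian elimination to a symmetric banded system
(Theorem~\ref{thm_linear}).

The difficulty is that the backward error of partial pivoting is not a
band matrix. A row can be passed over for arbitrarily many steps, and it
then collects rounding errors from distant columns, where the solution may
be enormously larger. We show that, for a symmetric matrix, a row can be
passed over only across a stretch where the inverse does not decay
(Theorem~\ref{thm_wait}). This bounds the error by products of entries of
the inverse along certain chains. We then show that the largest such product
is attained by a symmetric banded perturbation
(Theorem~\ref{thm_attain}).

The earlier coordinatewise results known to us require either a special
matrix or a different algorithm. Barlow and Demmel \cite{BarlowDemmel} and
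Demmel and Veseli\'c \cite{DemmelVeselic} bound the errors in eigenvector
coordinates of scaled diagonally dominant and positive definite matrices,
in terms of the grading of the matrix. Twisted factorizations
\cite{ParlettDhillon}, \cite{DhillonParlett} compute a tridiagonal
eigenvector by multiplications alone; from this work we borrow the device of
discarding the equation at the largest coordinate. Gaussian elimination is
componentwise stable for some classes of tridiagonal matrices
\cite{Higham90}, after a scaling that depends on the solution
\cite{Skeel79}, or after iterative refinement \cite{Skeel80}. The last result
assumes that the entries of $|A||x|$ do not vary too widely, which fails for rapidly
decaying solutions. For recent entrywise algorithms for diagonally dominant
matrices, see \cite{GhadiriYang}.

Section~\ref{sec_prel} fixes the notation and the algorithms.
Section~\ref{sec_analytical} contains the estimates for eigenvectors and for
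rounding errors, and Section~\ref{sec_accuracy} combines them into proofs of
the results above. Section~\ref{sec_applications} treats some particular
classes of matrices, and Section~\ref{sec_examples} gives examples that limit
possible improvements.

\section{Mathematical and Numerical Preliminaries}
\label{sec_prel}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the
coordinate vectors, and $\one$ for the vector of ones. Absolute values of
vectors and matrices, and inequalities between them, are entrywise. Indices
always lie in $\{1,\dots,n\}$. The letter $C$ denotes positive constants that
depend only on $w$ and may change from line to line. The constants implied by
$O(\cdot)$ and by the words ``sufficiently small'' also depend only on $w$.
We put
\begin{align}
\eta=\delta+\sqrt n\,u .
\end{align}

We use the standard rounding model \cite{Higham}: each arithmetic
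operation and square root returns the exact result multiplied by a number
in $[1-u,1+u]$. Comparisons are exact. Computed values are denoted by
$\fl(\cdot)$.

\subsection{Numerical Tools}
\label{sec_tools}

\subsubsection{Gaussian Elimination with Partial Pivoting}

Suppose that $M$ has bandwidth $w$, that $|M_{ij}|\le4$, and that the system
$My=f$ is to be solved. It is convenient not to interchange rows, so that each
row keeps its original index. We call row $i$ \emph{active at step $k$} if
$i\le k+w$ and it was not the pivot row in any of the steps $1,\dots,k-1$. We
denote by $S^{(k)}$ the matrix held before step $k$, so that $S^{(1)}=M$.
Step $k=1,\dots,n$ is as follows.
\begin{itemize}
\item Select an active row $i_k$ with the largest $|S^{(k)}_{ik}|$, breaking
ties arbitrarily. Copy it to the $k$th row of $U$, put $L_{i_kk}=1$, and
replace it by zero in $S^{(k+1)}$.
\item For every other active row $i$, put $L_{ik}=\fl(S^{(k)}_{ik}/U_{kk})$,
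$S^{(k+1)}_{ik}=0$, and
$S^{(k+1)}_{ij}=\fl(S^{(k)}_{ij}-L_{ik}U_{kj})$ for $k<j\le k+2w$.
\item Leave the inactive rows unchanged, and put $L_{ik}=0$ for them.
\end{itemize}
The same row operations are applied to $f$, and $y$ is found by back
substitution.

At step $k$ there are at most $w+1$ active rows, and they vanish outside
the columns $k,\dots,k+2w$. Also, $|L_{ik}|\le1+u$. A given column is altered in
at most $2w+1$ steps, each of which increases its largest modulus at most
threefold (cf.\ \cite{Bohte}). Consequently,
\begin{align}
|S^{(k)}_{ij}|\le C,\qquad \sum_i(|L||U|)_{ij}\le C .
\label{eq_growth}
\end{align}
A row may remain active for up to $n$ steps, so $|L||U|$ need not be banded.

\subsubsection{Inverse Iteration}

Given $v^{(t-1)}$ and a shift $\sigma_t$, form $M=\fl(A-\sigma_tI)$ (only
the diagonal is rounded), solve $My=v^{(t-1)}$ as above, and put
$v^{(t)}=\fl(y/\|y\|)$. The shift may be kept fixed or updated in any way,
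as long as $|\sigma_t-\lambda|\le\delta$. One iteration costs $O(n)$ operations.
In all our results $\delta\le1$, and therefore
\begin{align}
|M_{ij}|\le4,\qquad |M-(A-\lambda I)|\le(\delta+3u)I .
\label{eq_M}
\end{align}

\section{Analytical Apparatus}
\label{sec_analytical}

\subsection{Local Properties of Eigenvectors}
\label{sec_local}

Suppose that (H1) holds. We fix an index $r$ at which $|X_r|$ is largest,
assume without loss of generality that $X_r>0$, and put
\begin{align}
x=X/X_r,\qquad
G=(I-xe_r^T)\,(A-\lambda I)^+\,(I-e_rx^T),
\label{eq_G}
\end{align}
where $^+$ denotes the pseudoinverse. Thus $x_r=1$, $|x|\le\one$, and
$\|x\|=1/X_r\le\sqrt n$. The matrix $G$ will play the part of the inverse of
$A-\lambda I$.

\begin{thm}
\label{thm_G}
The matrix $G$ is symmetric, its $r$th row and column vanish, and
\begin{align}
G(A-\lambda I)=I-xe_r^T,\qquad (A-\lambda I)G=I-e_rx^T,\qquad
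|G_{ij}|\le 2/g.
\label{eq_Gprop}
\end{align}
In particular, $G$ and $A-\lambda I$ become mutually inverse when their
$r$th rows and columns are deleted.
\end{thm}
\begin{proof}
Put $\Pi=I-xe_r^T$. Then $\Pi^Te_r=0$, $\Pi X=0$, and
$\Pi^T(A-\lambda I)=A-\lambda I$. Hence $Ge_r=0$ and
$G(A-\lambda I)=\Pi(I-XX^T)=\Pi$. The second identity is the transpose of
the first. Finally, $\|(A-\lambda I)^+\|=1/g$ and
$\|\Pi^Te_j\|=\|e_j-x_je_r\|\le\sqrt2$.
\end{proof}

In the tridiagonal case, $G$ decays at least as fast as the eigenvector.

\begin{thm}
\label{thm_tri_local}
Suppose that {\rm(H1)} holds with $w=1$, that all the numbers
$b_i=A_{i,i+1}$ are nonzero, and that $\omega_i=\Omega_i/X_r$ (see
\eqref{eq_Omega}). Then $\omega>0$, $\omega\ge|x|$, and
\begin{align}
|b_i|\,\omega_{i+1}\le3\omega_i,\qquad |b_i|\,\omega_i\le3\omega_{i+1},
\qquad |A|\omega\le7\omega.
\label{eq_tri_A}
\end{align}
Also, for all $i,j$,
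\begin{align}
|G_{ij}|\,\omega_j\le(2/g)\,\omega_i.
\label{eq_tri_G}
\end{align}
\end{thm}
\begin{proof}
We have $\omega_i=\max_{l\le i}|x_l|$ for $i\le r$, and
$\omega_i=\max_{l\ge i}|x_l|$ for $i\ge r$. These numbers are positive because
$x_1,x_n\ne0$. The first inequality in \eqref{eq_tri_A} is obvious for
$i\ge r$. For $i<r$, it follows from the $i$th equation of $Ax=\lambda x$,
which gives $|b_ix_{i+1}|\le2|x_i|+|x_{i-1}|$ (with $x_0=0$). The second
inequality is obtained by reversing the order of the indices, and the third
follows from the first two.

By Theorem~\ref{thm_G}, $G_{ij}=0$ unless $i$ and $j$ lie strictly on the same
side of $r$, say the left one. If $j\le i$, then $\omega_j\le\omega_i$, and
\eqref{eq_tri_G} follows from \eqref{eq_Gprop}. If $i<j<r$, then the first $j-1$
coordinates of $(A-\lambda I)Ge_j$ vanish. Hence there is a number $d$ such
that $G_{lj}=d\,x_l$ for all $l\le j$, and
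\begin{align*}
|G_{ij}|\,\omega_j=|x_i|\cdot|d|\max_{l\le j}|x_l|
=|x_i|\max_{l\le j}|G_{lj}|\le(2/g)\,\omega_i .
\end{align*}
\end{proof}

\subsection{Envelopes and Banded Perturbations}
\label{sec_env}

For wider bands, the running maximum of $|x|$ is replaced by another
weight. In this subsection, $G$ is any symmetric matrix, $x$ is any vector,
and $\theta>0$ satisfies $\theta|G_{ij}|\le1/2$ for all $i,j$. We define the
\emph{$\theta$-envelope} $\omega$ of $x$ by
\begin{align}
\omega_i=\max\ \theta^m\,|G_{ip_1}|\,|G_{q_1p_2}|\cdots|G_{q_{m-1}p_m}|\,|x_{q_m}|.
\label{eq_env_def}
\end{align}
The maximum is over all $m\ge0$ and all indices with $|p_a-q_a|\le2w$ for
$a=1,\dots,m$; the term with $m=0$ is $|x_i|$. Each term is at most
$2^{-m}\max_j|x_j|$. Hence the maximum exists, $\omega_i\le\max_j|x_j|$, and
\begin{align}
\omega_i=\max\Big\{|x_i|,\ \max_{|p-q|\le2w}\theta\,|G_{ip}|\,\omega_q\Big\}.
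\label{eq_env}
\end{align}

\begin{remark}
\label{rem_super}
If $\omega'\ge|x|$, and $\theta|G_{ip}|\omega'_q\le\omega'_i$ for all $i$ and all
$|p-q|\le2w$, then $\omega\le\omega'$. This follows from \eqref{eq_env_def} by
induction on $m$.
\end{remark}

The products in \eqref{eq_env_def} are individual terms of a perturbation
series. The next theorem shows that cancellation between the terms cannot hide
the largest one. It is similar in spirit to Rump's lower bound for the
sign-real spectral radius by products along cycles \cite{Rump}. We need a
symmetric perturbation, and give a direct proof.

\begin{thm}
\label{thm_attain}
Suppose that $\theta\|G\|\le1/200$. Then, for every $i$, there is a symmetric
matrix $E$ of bandwidth $2w$ such that $\|E\|\le48\theta$, and such that the vector
$y=(I+GE)^{-1}x$ satisfies $|y_i|\ge\omega_i$.
\end{thm}
\begin{proof}
If $\omega_i=|x_i|$, we take $E=0$. Otherwise, we put $q_0=i$ and follow the
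maxima in \eqref{eq_env}. This yields pairs $(p_a,q_a)$ with $|p_a-q_a|\le2w$,
such that the numbers $\alpha_a=\omega_{q_a}>0$ satisfy
\begin{align}
\alpha_{a-1}=\theta\,|G_{q_{a-1}p_a}|\,\alpha_a\le\alpha_a/200 .
\label{eq_chain}
\end{align}
Since the $\alpha_a$ increase, the process stops at some $m\ge1$ with
$\alpha_m=|x_{q_m}|$. By maximality,
$\alpha_a=\max\{\omega_q:|q-p_a|\le2w\}$. Therefore
$\omega_{p_a}\le\alpha_a$, the indices $p_1,\dots,p_m$ are distinct, and so are
$q_1,\dots,q_m$.

\emph{Choice of directions.} For any two linear functionals on a Euclidean
space, there is a unit vector on which each of them has modulus at least
$1/\sqrt2$ times its norm (bisect the acute angle between them). We put
$\gamma^{(m+1)}=x$. For $a=m,\dots,1$ in turn, we use this fact to choose a unit
vector $\xi_a\in\operatorname{span}\{e_{p_a},e_{q_a}\}$ with
\begin{align}
|\xi_a^T\gamma^{(a+1)}|\ge\frac{|\gamma^{(a+1)}_{q_a}|}{\sqrt2},\qquad
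|(G\xi_a)_{q_{a-1}}|\ge\frac{|G_{q_{a-1}p_a}|}{\sqrt2},
\label{eq_xi}
\end{align}
and we put $\gamma^{(a)}=\theta\alpha_aG\xi_a$. Finally, we put $\xi_0=e_i$ and
\begin{align*}
H_{ab}=\xi_a^T\gamma^{(b+1)}/\alpha_a,\qquad 0\le a,b\le m.
\end{align*}

\emph{The determinant of $H$.} Due to \eqref{eq_chain} and \eqref{eq_xi},
$|\gamma^{(a+1)}_{q_a}|\ge\alpha_a/\sqrt2$ for $0\le a\le m$, and so
$|H_{aa}|\ge1/2$. Due to \eqref{eq_env}, applied to the pairs $(p_b,q_b)$ and
$(q_b,q_b)$, we have $|\gamma^{(b)}|\le\sqrt2\,\omega$ for all $b$. Since
$\omega\le\alpha_a$ on the support of $\xi_a$, it follows that $|H_{ab}|\le2$. For $b<a$,
\eqref{eq_chain} gives
\begin{align*}
|H_{ab}|\le\theta\|G\|\,\alpha_{b+1}/\alpha_a\le200^{\,b-a}.
\end{align*}
The matrix $(20^{a-b}H_{ab})$ is similar to $H$, and its off-diagonal absolute row
sums are at most $2/19+1/9<1/4$. By Gershgorin's theorem,
\begin{align}
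|\det H|\ge4^{-m-1}.
\label{eq_detH}
\end{align}

\emph{Choice of signs.} Let $V$ be the matrix with columns $\xi_1,\dots,\xi_m$.
Every index lies in the supports of at most two columns, so $\|V\|^2\le2$. We take
$E=VTV^T$, where $T=\operatorname{diag}(\tau_1,\dots,\tau_m)$ and
$\tau_a=\pm24\theta$. This matrix is symmetric, has bandwidth $2w$, and has norm at
most $48\theta$. Solving $y=x-GVTV^Ty$ first for $V^Ty$, we find that
$y_i=\mathcal N/\mathcal D$, where
\begin{align*}
\mathcal N=\det\begin{pmatrix}x_i&e_i^TGVT\\ V^Tx&I+V^TGVT\end{pmatrix},
\qquad \mathcal D=\det(I+V^TGVT).
\end{align*}
The polynomial $\mathcal N$ is affine in each $\tau_a$. Its coefficient of
$\tau_1\cdots\tau_m$ is the determinant of the inner products of
$\xi_0,\dots,\xi_m$ with $x,G\xi_1,\dots,G\xi_m$, which equals
$\pm\alpha_0\theta^{-m}\det H$. The average of
$\mathcal N\cdot\prod_a\operatorname{sign}\tau_a$ over all choices of signs is
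$(24\theta)^m$ times this coefficient. Hence, by \eqref{eq_detH}, some choice
gives $|\mathcal N|\ge6^m\alpha_0/4$. Since $\|V^TGVT\|\le1/2$, we have
$0<|\mathcal D|\le(3/2)^m$. Thus $|y_i|\ge4^{m-1}\alpha_0\ge\omega_i$.
\end{proof}

\subsection{Error Analysis}
\label{sec_err}

We begin with a version of the classical backward error analysis of
Gaussian elimination (cf.\ \cite[Chapter~9]{Higham}). The proof is included
because we need a constant that does not grow with the number of steps
for which a row stays active.

\begin{thm}
\label{thm_backward}
Suppose that $My=f$ is solved as in Section~\ref{sec_tools}, that no pivot is
zero, and that $nu$ is sufficiently small. Then the following holds.
\begin{itemize}
\item[\rm(i)] If row $i$ is active at step $k$, then the $i$th row of $S^{(k)}$
equals $c^T(M+E)$, where $c_i=1$, $c_j=0$ for $j>k+w$, and $|E|\le Cu|L||U|$.
\item[\rm(ii)] The computed solution satisfies $(M+E)y=f$ for some $E$ with
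$|E|\le Cu|L||U|$.
\end{itemize}
\end{thm}
\begin{proof}
Put $N=|L||U|$, and denote by $L_k$ the $k$th column of $L$ and by $U_k$ the
$k$th row of $U$. Then $S^{(n+1)}=0$ and
\begin{align}
S^{(k+1)}=S^{(k)}-L_kU_k+E^{(k)},\qquad
|E^{(k)}|\le Cu\,\big(|L_k||U_k|+|S^{(k+1)}|\big),
\label{eq_step}
\end{align}
where $E^{(k)}$ vanishes outside the columns $k,\dots,k+2w$. Each entry is
affected by at most $2w+1$ steps. Summing \eqref{eq_step} from $k$ to $n$, we
see that $s=\max_k|S^{(k)}_{ij}|$ satisfies $s\le N_{ij}+Cu(N_{ij}+s)$.
Therefore
\begin{align}
|S^{(k)}|\le2N,\qquad \sum_k|E^{(k)}|\le CuN.
\label{eq_SE}
\end{align}

The rows $i_1,\dots,i_{k-1}$ of $(L_1,\dots,L_{k-1})$ form a unit triangular
matrix. Hence there is a vector $c$, supported on $\{i,i_1,\dots,i_{k-1}\}$,
with $c_i=1$ and $c^TL_m=0$ for all $m<k$. The rows $i_1,\dots,i_{k-1}$ of
$S^{(k)}$ vanish. Summing \eqref{eq_step} over the first $k-1$ steps and
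multiplying by $c^T$, we obtain (i).

To prove (ii), we denote by $f^{(k)}$ the right-hand side before step $k$, with
zeros in the earlier pivot rows, and put $\varphi_k=f^{(k)}_{i_k}$. Then
$f^{(n+1)}=0$ and
\begin{align}
f^{(k+1)}=f^{(k)}-L_k\varphi_k+\rho^{(k)},\qquad
|\rho^{(k)}|\le Cu\,\big(|L_k||\varphi_k|+|f^{(k+1)}|\big),
\label{eq_rhs}
\end{align}
where $\rho^{(k)}_i=0$ unless row $i$ is active at steps $k$ and $k+1$. The rows
of $U$ have at most $2w+1$ nonzero entries, so back substitution gives
$|\varphi-Uy|\le Cu|U||y|$. Put $R=\sum_k|\rho^{(k)}|$. Summing \eqref{eq_step}
and \eqref{eq_rhs} from $k$ to $n$, we get
\begin{align}
|f^{(k)}-S^{(k)}y|\le CuN|y|+R .
\label{eq_res}
\end{align}
If row $i$ is active at step $k$, then
$|(S^{(k)}y)_i|\le2\sum_{j=k}^{k+2w}N_{ij}|y_j|$ by \eqref{eq_SE}, and these
sums add up to at most $C(N|y|)_i$. Substituting \eqref{eq_res} into the bound
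in \eqref{eq_rhs}, we therefore obtain
\begin{align*}
R\le CuN|y|+Cnu\,(uN|y|+R),
\end{align*}
whence $R\le CuN|y|$. Now \eqref{eq_res} with $k=1$ gives
$|f-My|\le CuN|y|$. It remains to take
$E_{ij}=(f-My)_i\,N_{ij}\operatorname{sign}(y_j)/(N|y|)_i$, with $0/0=0$.
\end{proof}

\begin{cor}
\label{cor_step}
Suppose that {\rm(H1), (H2)} hold, that $\delta\le1$, and that $nu$ is sufficiently
small. Then, for every $t\ge1$, we have $\|v^{(t)}\|=1+O(nu)$ and
\begin{align}
(A-\lambda I+F_t)\,v^{(t)}=\mu_t\,v^{(t-1)},\qquad
|F_t|\le\delta I+Cu\,\big(I+|A|+|L||U|\big),
\label{eq_F}
\end{align}
where $\mu_t$ is a real number and $L,U$ are the factors used in iteration $t$.
Moreover,
\begin{align}
\sum_{i,j}|(F_t)_{ij}|\le Cn(u+\delta),\qquad \|F_t\|\le C\eta .
\label{eq_Fnorm}
\end{align}
\end{cor}
\begin{proof}
The normalization gives $v^{(t)}=\mu_tDy$, where $|\mu_t|=(1+O(nu))/\|y\|$ and
$D$ is diagonal with $|D-I|\le uI$. By Theorem~\ref{thm_backward}(ii),
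$(M+E)D^{-1}v^{(t)}=\mu_tv^{(t-1)}$, and \eqref{eq_F} follows from
\eqref{eq_M}. By \eqref{eq_growth}, the column sums of $I+|A|+|L||U|$ are at
most $C$. Hence its Frobenius norm is at most $C\sqrt n$, and \eqref{eq_Fnorm}
follows.
\end{proof}

It remains to compare $F_t$ with the weights of Sections~\ref{sec_local} and
\ref{sec_env}. In the tridiagonal case, partial pivoting turns out to track the
running maximum of the eigenvector.

\begin{thm}
\label{thm_tri_err}
Suppose that the hypotheses of Theorem~\ref{thm_tri_local} and {\rm(H2)} hold, and
that $n(u+\delta)/g$ is sufficiently small. Then, for every $t$,
\begin{align}
|G|\,|F_t|\,\omega\le C\,\frac{n(u+\delta)}{g}\,\omega .
\label{eq_tri_err}
\end{align}
\end{thm}
\begin{proof}
At step $k$ there is exactly one active row with index at most $k$. We denote
this index by $\pi(k)$. By induction, this row vanishes outside the columns $k$ and
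$k+1$, and we denote its entries there by $\alpha_k$ and $\beta_k$. For $k<n$, the
other active row is the untouched row $k+1$, and there are two cases. Below, $[z]$
stands for $z\,(1+O(u))$.
\begin{itemize}
\item[(a)] The pivot row is $\pi(k)$. Then $|\alpha_k|\ge|b_k|$, $\pi(k+1)=k+1$,
\[
\alpha_{k+1}=[M_{k+1,k+1}]-[b_k\beta_k/\alpha_k],\qquad \beta_{k+1}=[b_{k+1}].
\]
\item[(b)] The pivot row is $k+1$. Then $|\alpha_k|\le|b_k|$, $\pi(k+1)=\pi(k)$,
\[
\alpha_{k+1}=[\beta_k]-[\alpha_kM_{k+1,k+1}/b_k],\qquad
\beta_{k+1}=-[\alpha_kb_{k+1}/b_k].
\]
\end{itemize}
(We put $b_n=0$.) We define $c\in\Rc^n$ by $c_1=1$ and
$c_{k+1}=-c_{\pi(k)}\alpha_k/b_k$. The inequalities in (a), (b) imply that
\begin{align}
|c_{\pi(k)}|=\max_{j\le k}|c_j|\qquad\text{for all }k.
\label{eq_record}
\end{align}
In both cases, substitution of the definition of $c_{k+1}$ gives
\begin{align}
c_{\pi(k)}\beta_k=[b_kc_k],\qquad
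c_{\pi(k+1)}\alpha_{k+1}=[b_kc_k]+[M_{k+1,k+1}c_{k+1}].
\label{eq_crec}
\end{align}
The errors do not accumulate here, because $\beta_{k+1}$ does not involve
$\beta_k$. Since $c_{\pi(k)}\alpha_k=-b_kc_{k+1}$ and $\alpha_1=M_{11}$, it follows from
\eqref{eq_crec} and \eqref{eq_M} that the first $n-1$ coordinates of
$(A-\lambda I+F')c$ vanish, for a lower bidiagonal matrix $F'$ with
$|F'|\le C(u+\delta)(I+|A|)$.

For $j<r$, the $j$th row of $G$ is supported on the first $r-1$ columns.
Hence, by \eqref{eq_Gprop}, $c_j-c_rx_j=-(GF'c)_j$, and the right-hand side involves only
$c_1,\dots,c_{r-1}$. Put $\Gamma=\max_{j\le r}|c_j-c_rx_j|/\omega_j$. Due to
\eqref{eq_tri_A} and \eqref{eq_tri_G},
\begin{align*}
\Gamma\le C\,\frac{n(u+\delta)}{g}\,(|c_r|+\Gamma)\le\frac{|c_r|+\Gamma}{4}.
\end{align*}
Thus $\Gamma\le|c_r|/3$, and $c_r\ne0$ because $c_1=1$. By \eqref{eq_record},
$|c_{\pi(k)}/c_r|$ lies between $2\omega_k/3$ and $4\omega_k/3$ for every
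$k\le r$. Applying this to both $k$ and $\pi(k)$, and noting that
$\pi(\pi(k))=\pi(k)$, we obtain
\begin{align}
\omega_k\le2\,\omega_{\pi(k)}
\label{eq_track}
\end{align}
for $k\le r$. The same holds for $k>r$. Indeed, either $\pi(k)>r$, and we use the
monotonicity of $\omega$ beyond $r$; or $\pi(k)=\pi(r)$, and we use
$\omega_k\le\omega_r$.

We claim that $|L_{ik}|\,|U_k|\,\omega\le C\omega_i$ for all $i,k$. In case (a),
$|U_k|\omega=|\alpha_k|\omega_k+|\beta_k|\omega_{k+1}$. Here $|\alpha_k|\le C$ by
\eqref{eq_growth}, and $|\beta_k|\le C|b_k|$ by \eqref{eq_record},
\eqref{eq_crec}. For $i=\pi(k)$, the claim follows from \eqref{eq_tri_A} and
\eqref{eq_track}. For $i=k+1$, it follows from \eqref{eq_tri_A} and
$|L_{ik}\alpha_k|\le C|b_k|$. In case (b),
$|U_k|\omega=(|M|\omega)_{k+1}\le C\omega_{k+1}$, and
$\omega_{k+1}\le2\omega_{\pi(k+1)}=2\omega_{\pi(k)}$, which covers both active
rows. For $k=n$, the claim follows from \eqref{eq_track}.

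The matrix $L$ has fewer than $2n$ nonzero entries. Hence the claim, together with
\eqref{eq_F} and \eqref{eq_tri_A}, gives
$\sum_i(|F_t|\omega)_i/\omega_i\le Cn(u+\delta)$. Since
$|G_{li}|\le2\omega_l/(g\omega_i)$ by \eqref{eq_tri_G}, this implies
\eqref{eq_tri_err}.
\end{proof}

For wider bands, we have no such description of the pivots. We use instead the
fact that an active row forces a large entry of the inverse.

\begin{thm}
\label{thm_wait}
Suppose that $B$ and $G$ are symmetric matrices, that $0<\theta\le1$ and
$\theta|G_{ij}|\le1/2$ for all $i,j$, and that $\omega$ is the $\theta$-envelope of some
vector. Suppose also that $M$ is as in Theorem~\ref{thm_backward}, that
$|M-B|\le(\delta+3u)I$, and that $n(u+\delta)/\theta^2$ is sufficiently small.
Suppose finally that row $i$ is active at step $k$, and that $GBc=c$ for every vector $c$
supported on $\{1,\dots,k+w\}$. Then,
\begin{align}
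\omega_j\le C\,\omega_i/\theta\qquad\text{for }k\le j\le k+2w.
\label{eq_wait}
\end{align}
\end{thm}
\begin{proof}
Let $s^T$ be the $i$th row of $S^{(k)}$. By Theorem~\ref{thm_backward}(i),
\eqref{eq_growth}, and the symmetry of $B$, we have $Bc=s-F^Tc$, where $c_i=1$,
$c$ is supported on $\{1,\dots,k+w\}$, and $\sum_{l,j}|F_{lj}|\le Cn(u+\delta)$.
Hence
\begin{align*}
c=Gs-GF^Tc .
\end{align*}
The number $\gamma=\max_j|c_j|$ therefore satisfies
$\gamma\le C/\theta+Cn(u+\delta)\gamma/\theta$, and so $\gamma\le C/\theta$. It
follows that $|(GF^Tc)_i|\le Cn(u+\delta)/\theta^2\le1/2$, and thus
$|(Gs)_i|\ge1/2$. The entries of $s$ are bounded by $C$, and vanish outside
$\{k,\dots,k+2w\}$. Consequently $|G_{ip}|\ge1/C$ for some $p$ in this range. For
every $j$ in the same range, \eqref{eq_env} gives
$\omega_i\ge\theta|G_{ip}|\omega_j$.
\end{proof}

The matrix $G$ of \eqref{eq_G} inverts $A-\lambda I$ only on vectors with
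$c_r=0$. Thus Theorem~\ref{thm_wait} applies only until the elimination
reaches row $r$. Beyond that row, we show that the envelope is almost decreasing.

\begin{thm}
\label{thm_band_err}
Suppose that {\rm(H1), (H2)} hold, that $x,G$ are given by \eqref{eq_G}, that
$0<\theta\le g/4$, and that $\omega$ is the $\theta$-envelope of $x$. Suppose also that
$n(u+\delta)/\theta^2$ is sufficiently small. Then, for every $t$,
\begin{align}
|G|\,|F_t|\,\omega\le C\,\frac{n(u+\delta)}{\theta^2}\,\omega .
\end{align}
\end{thm}
\begin{proof}
We have $\theta|G_{ij}|\le1/2$ by \eqref{eq_Gprop}, $\theta\le1/2$ because $g\le2$,
and $\omega_j\le1=\omega_r$ for all $j$. In view of \eqref{eq_Fnorm}, it suffices
to show that
\begin{align}
|G_{li}|\,\omega_j\le C\theta^{-2}\omega_l\qquad\text{for all $l$, whenever }
(F_t)_{ij}\ne0 .
\label{eq_pattern}
\end{align}
This is trivial for $i=r$, since $G_{lr}=0$. For $i\ne r$, by \eqref{eq_env}, it
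follows from the inequality
\begin{align}
\omega_j\le\frac C\theta\cdot\bar\omega_i,\qquad\text{where }
\bar\omega_i=\max_{|q-i|\le2w}\omega_q,
\label{eq_bar}
\end{align}
which we now prove. We may assume that $|i-j|>2w$. Then, by \eqref{eq_F}, row $i$ is
active at some step $k$ with $k\le j\le k+2w$. As $i\le k+w$, we have $j>i$.

Suppose first that $i<r$. If $r-i\le2w$, then $\bar\omega_i=1$, and there is nothing to
prove. Otherwise, row $i$ is active at step $k'=\min\{k,r-w-1\}$. Since
$k'+w<r$, Theorem~\ref{thm_wait} applies to this step with $B=A-\lambda I$, due to
\eqref{eq_Gprop}. The range $k',\dots,k'+2w$ contains $j$ or $r$, and
$\omega_j\le\omega_r$. Hence \eqref{eq_wait} implies \eqref{eq_bar}.

Suppose now that $i>r$. Let $y$ be a vector such that the coordinates $i,\dots,n$ of
$(A-\lambda I)y$ vanish, and let $y^+$ be obtained from $y$ by setting its first $i-1$
coordinates to zero. The vector $(A-\lambda I)y^+$ has at most $2w$ nonzero
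coordinates, and each of them is a sum of at most $w$ terms $\pm A_{lm}y_m$ with
$|m-i|\le w$. Since $y^+_r=0$, we have $y^+=G(A-\lambda I)y^+$, and therefore
\begin{align}
|y_J|\le\frac C\theta\max_{|m-i|\le w}|y_m|\qquad\text{for all }J\ge i.
\label{eq_cut}
\end{align}
By \eqref{eq_Gprop}, this applies to $y=x$, and to $y=Ge_p$ for every $p<i$.

We choose $J\ge i$ with the largest $\omega_J$, and may assume that $\omega_J>0$. According to
\eqref{eq_env}, there are three possibilities. If $\omega_J=|x_J|$, then
$\omega_J\le C\bar\omega_i/\theta$ by \eqref{eq_cut}. If
$\omega_J=\theta|G_{Jp}|\omega_q$ with $|p-q|\le2w$ and $p<i$, the same bound follows from
\eqref{eq_cut}, because $\theta|G_{mp}|\omega_q\le\omega_m$ for every $m$. If
$\omega_J=\theta|G_{Jp}|\omega_q$ with $|p-q|\le2w$ and $p\ge i$, then
$\omega_q\ge2\omega_J$. This forces $i-2w\le q<i$, and so
$\omega_J\le\bar\omega_i$. Since $\omega_j\le\omega_J$, the inequality \eqref{eq_bar} holds in
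all three cases.
\end{proof}

\section{Accuracy of the Numerical Algorithms}
\label{sec_accuracy}

\subsection{Convergence of the Coordinates}

The following theorem turns the one-step estimates of Section~\ref{sec_err}
into a bound for the whole iteration.

\begin{thm}
\label{thm_conv}
There is a constant $C_1$, depending only on $w$, with the following property.
Suppose that {\rm(H1), (H2)} hold, that $x,G$ are given by \eqref{eq_G}, that
$\omega\ge|x|$, and that
\begin{align*}
n\eta/g\le\Lambda_0,\qquad C_1\Lambda_0\le\Lambda<1,\qquad
|X^Tv^{(0)}|\ge\Lambda\|v^{(0)}\|.
\end{align*}
Suppose also that $\eta|G|\omega\le\Lambda_0\omega$, and that
$|G||F_t|\omega\le\Lambda_0\omega$ for all $t$. Then, for every $t\ge2$,
\begin{align}
|v^{(t)}-X|\le\Lambda\,X_r\,\omega+\Lambda^{t-1}\one .
\label{eq_conv}
\end{align}
\end{thm}
\begin{proof}
Since $g\le2$, both $nu$ and $\delta$ are at most $2\Lambda_0$, so
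Corollary~\ref{cor_step} applies if $C_1$ is large. The constants $C$ below do not depend on $C_1$.

We start with the usual normwise argument. Let $\psi_t$ be the acute angle between the
lines spanned by $v^{(t)}$ and $X$. Multiplying \eqref{eq_F} by $X^T$, we get
\begin{align}
|\mu_t|\,\|v^{(t-1)}\|\cos\psi_{t-1}\le C\eta\,\|v^{(t)}\|.
\label{eq_mu}
\end{align}
Also, $g\|v^{(t)}\|\sin\psi_t\le\|(A-\lambda I)v^{(t)}\|$. Together with
\eqref{eq_F} and \eqref{eq_mu}, this gives
$\sin\psi_t\le C\eta/(g\cos\psi_{t-1})$. Since $\cos\psi_0\ge C_1n\eta/g$, it follows by
induction that $\sin\psi_t\le1/(20n)$ for $t\ge1$, and that $\sin\psi_t\le C\eta/g$ for
$t\ge2$. Recalling that $X_r\ge1/\sqrt n$, we conclude that
\begin{align}
v^{(t)}_r\ge X_r/2,\quad |v^{(t)}|\le2X_r\one\quad(t\ge1),\qquad
|v^{(t)}_r-X_r|\le C\Lambda_0X_r\quad(t\ge2).
\label{eq_vr}
\end{align}

We put $z^{(t)}=v^{(t)}/v^{(t)}_r$ and $d^{(t)}=|z^{(t)}-x|$, so that
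$d^{(1)}\le5\cdot\one$. For $t\ge2$, due to \eqref{eq_F}, \eqref{eq_mu} and
\eqref{eq_vr},
\begin{align*}
(A-\lambda I)z^{(t)}=\mu_t'z^{(t-1)}-F_tz^{(t)},\qquad|\mu_t'|\le C\eta.
\end{align*}
By \eqref{eq_Gprop}, $G(A-\lambda I)z^{(t)}=z^{(t)}-x$. Hence, with $P=|G||F_t|$,
\begin{align}
(I-P)\,d^{(t)}\le P\omega+C\eta|G|\,(\omega+d^{(t-1)}).
\label{eq_rec}
\end{align}
By \eqref{eq_Gprop} and \eqref{eq_Fnorm}, both $P\one$ and $\eta|G|\one$ are at most
$C\Lambda_0\one$. Thus $(I-P)^{-1}=\sum_mP^m$ exists, is nonnegative, and maps
$\omega$ and $\one$ to vectors not exceeding $2\omega$ and $2\cdot\one$, respectively. Consequently,
\eqref{eq_rec} shows that, for any $b\ge0$,
\begin{align*}
d^{(t-1)}\le\omega+b\one\quad\Longrightarrow\quad
d^{(t)}\le C\Lambda_0\,(\omega+b\one).
\end{align*}
Since $C\Lambda_0\le1$, induction gives
$d^{(t)}\le C\Lambda_0\omega+5(C\Lambda_0)^{t-1}\one$. Finally,
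$|v^{(t)}-X|\le v^{(t)}_rd^{(t)}+|v^{(t)}_r-X_r|\,|x|$, and \eqref{eq_conv} follows
from \eqref{eq_vr} if $C_1$ is large enough.
\end{proof}

\subsection{Tridiagonal Matrices}

\begin{proof}[Proof of Theorem~\ref{thm_jacobi}]
We take $\omega=\Omega/X_r$ and $\Lambda_0=Cn\eta/g$. The inequality
$\eta|G|\omega\le\Lambda_0\omega$ follows from \eqref{eq_tri_G}, and the inequality
$|G||F_t|\omega\le\Lambda_0\omega$ follows from Theorem~\ref{thm_tri_err}. All smallness
assumptions are implied by $\Lambda<1$, if the constant in Theorem~\ref{thm_jacobi} is
large. Now \eqref{eq_jacobi} is \eqref{eq_conv}. For the last statement, we note that
$\Omega_1=|X_1|$, and that $\Lambda^{t-1}\le\Lambda|X_1|$ for the indicated values of $t$.
\end{proof}

\subsection{Band Matrices}

We first state the result in terms of the envelope.

\begin{thm}
\label{thm_weighted}
There is a constant $C_2$, depending only on $w$, with the following property.
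Suppose that {\rm(H1), (H2)} hold, that $x,G$ are given by \eqref{eq_G}, that
$0<\theta\le g/4$, and that
\begin{align*}
C_2\,(u+\delta)\Big(\frac n{\theta^2}+\frac{n^{3/2}}\theta\Big)\le\Lambda<1,\qquad
|X^Tv^{(0)}|\ge\Lambda\|v^{(0)}\|.
\end{align*}
Then \eqref{eq_conv} holds for every $t\ge2$, with $\omega$ the $\theta$-envelope of $x$.
\end{thm}
\begin{proof}
By \eqref{eq_env}, $|G|\omega\le(n/\theta)\omega$. Also,
$n\eta/g\le n\eta/\theta\le n^{3/2}(u+\delta)/\theta$. The assertion now follows from
Theorems~\ref{thm_band_err} and \ref{thm_conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_band}]
We put $\theta=\eps/(144n)$, and denote by $\omega$ the $\theta$-envelope of $x$. If the
constant in Theorem~\ref{thm_band} is large, then Theorem~\ref{thm_weighted} applies with
$\Lambda/2$ in place of $\Lambda$. It therefore suffices to show that
\begin{align}
X_r\,\omega_i\le2\,h_i(\eps).
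\label{eq_omega_h}
\end{align}
By \eqref{eq_Gprop}, $\|G\|\le2n/g$, and so $\theta\|G\|\le1/216$. Let $E$ and $y$ be as in
Theorem~\ref{thm_attain}. Since $y=x-GEy$ and $\|GE\|\le1/2$, we have $y_r=1$ and
$\|y\|\le2\|x\|=2/X_r$. Due to \eqref{eq_Gprop},
\begin{align*}
(A-\lambda I)y=-Ey+(x^TEy)\,e_r .
\end{align*}
In other words, $(A+E')y=\lambda y$, where $E'=E-(x^TEy)\,e_re_r^T$. The matrix $E'$ is
symmetric, has bandwidth $2w$, and satisfies $\|E'\|\le48\theta(1+2n)\le\eps$. Hence
$h_i(\eps)\ge|y_i|/\|y\|\ge X_r\omega_i/2$, which is \eqref{eq_omega_h}.
\end{proof}

\subsection{Linear Systems}

For a nonsingular matrix, one solve suffices; neither scaling nor
refinement is needed. With $f=e_j$, the next theorem applies to the tiny
entries of $A^{-1}$ far from the diagonal.

\begin{thm}
\label{thm_linear}
There is a constant $C$, depending only on $w$, with the following property.
Suppose that $A$ is a nonsingular symmetric matrix of bandwidth $w$, that $\|A\|\le1$, and that
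\begin{align*}
0<\eps\le\frac1{5\|A^{-1}\|},\qquad\Lambda=C\cdot\frac{nu}{\eps^2}<1 .
\end{align*}
Suppose also that $y$ is the solution of $Ax=f$ computed by Gaussian elimination with partial
pivoting, without underflow, overflow, or zero pivots. Then, for every $i$,
\begin{align}
|y_i-x_i|\le\Lambda\cdot\max_E\big|\big((A+E)^{-1}f\big)_i\big|,
\label{eq_linear}
\end{align}
where $E$ ranges over the symmetric matrices of bandwidth $2w$ with $\|E\|\le\eps$.
\end{thm}
\begin{proof}
We put $G=A^{-1}$ and $\theta=\eps/48$, and denote by $\omega$ the $\theta$-envelope of $x$.
Since $(I+GE)^{-1}x=(A+E)^{-1}f$, Theorem~\ref{thm_attain} shows that $\omega_i$ does not
exceed the maximum in \eqref{eq_linear}. By Theorem~\ref{thm_backward}(ii), $(A+F)y=f$
with $|F|\le Cu|L||U|$. Theorem~\ref{thm_wait} applies to every step, with $B=M=A$ and
$\delta=0$. Together with \eqref{eq_env}, it gives
$|G_{li}|\omega_j\le C\theta^{-2}\omega_l$ whenever $F_{ij}\ne0$. Hence, by
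\eqref{eq_growth}, the matrix $P=|G||F|$ satisfies $P\omega\le\Lambda\omega/2$ and
$P\one\le\Lambda\one/2$. Since $y-x=-GFy$, we conclude that
$|y-x|\le(I-P)^{-1}P|x|\le\Lambda\omega$.
\end{proof}

\section{Applications}
\label{sec_applications}

\subsection{Monotone Tails and Gaussian Quadratures}

Suppose that the hypotheses of Theorem~\ref{thm_jacobi} hold. If
$|X_1|\le\dots\le|X_i|$, or if $|X_i|\ge\dots\ge|X_n|$, then $\Omega_i=|X_i|$.
Such a coordinate is therefore evaluated with relative error at most $2\Lambda$ once
$t\ge2+\log|X_i|/\log\Lambda$. For a matrix with unit off-diagonal entries and
increasing diagonal (before scaling), Theorems~3 and~4 of \cite{Osipov} show that this covers
every $i$ with $|A_{ii}-\lambda|\ge2$. These indices make up the whole of the
regions of growth and decay studied in that paper.

For the first coordinate, no monotonicity is required. The nodes of the $n$-point Gaussian
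quadrature for a probability measure are the eigenvalues of its Jacobi matrix, and the
weights are the corresponding numbers $X_1^2$ \cite{GolubWelsch}. Thus, given the Jacobi
matrix of any measure, $(v^{(t)}_1)^2$ approximates the weight with relative error at most
$8\Lambda$, for the same values of $t$ and at every node for which the hypotheses of
Theorem~\ref{thm_jacobi} hold.

\subsection{Two Classes of Band Matrices}

The bound \eqref{eq_jacobi} extends to any bandwidth if, toward each end of the
matrix, no solution of the recurrence decays much more slowly than $X$.

\begin{cor}
\label{cor_tail}
Suppose that {\rm(H1), (H2)} hold, that $\beta,\Delta\ge1$, and that
$\Omega_q\le\beta\,\Omega_p$ whenever $|p-q|\le2w$. Suppose also that
\begin{align}
|y_i|\le\Delta\cdot\frac{\Omega_i}{\Omega_p}\cdot\max_j|y_j|
\label{eq_slowest}
\end{align}
whenever $r\le p<i$ and the coordinates $p+1,\dots,n$ of $(A-\lambda I)y$ vanish, and
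whenever $i<p\le r$ and the coordinates $1,\dots,p-1$ of $(A-\lambda I)y$ vanish. Then
\eqref{eq_jacobi} holds with $\Lambda=Cn^{3/2}(u+\delta)(\beta\Delta/g)^2$, provided that
$\Lambda<1$ and $|X^Tv^{(0)}|\ge\Lambda\|v^{(0)}\|$.
\end{cor}
\begin{proof}
We claim that $|G_{ip}|\Omega_p\le2\Delta\Omega_i/g$ for all $i,p$. This is trivial for $i=r$,
and by symmetry we may assume that $i>r$. For $p\ge i$, we have $\Omega_p\le\Omega_i$, and the
claim follows from \eqref{eq_Gprop}. For $p<i$, it follows from \eqref{eq_Gprop} and
\eqref{eq_slowest}, applied to $y=Ge_p$ with $\max\{p,r\}$ in place of $p$. By
Remark~\ref{rem_super}, the envelope for $\theta=g/(4\beta\Delta)$ is at most $\Omega/X_r$, and
Theorem~\ref{thm_weighted} applies.
\end{proof}

For an extreme eigenvector of a matrix with nonnegative off-diagonal entries, nothing
has to be assumed about the tails, and every coordinate is accurate.

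\begin{cor}
Suppose that {\rm(H1), (H2)} hold, that the off-diagonal entries of $A$ are nonnegative, that
$A_{i,i+1}\ge b>0$ for all $i<n$, and that $\lambda$ is the largest eigenvalue. Suppose also that
$\Lambda=Cn^{3/2}(u+\delta)/(g^2b^{4w})<1$ and $|X^Tv^{(0)}|\ge\Lambda\|v^{(0)}\|$. Then
$|v^{(t)}_i-X_i|\le\Lambda|X_i|+\Lambda^{t-1}$ for every $i$ and every $t\ge2$.
\end{cor}
\begin{proof}
By the Perron--Frobenius theorem, $x>0$. The equation $Ax=\lambda x$ gives
$b\,x_{i\pm1}\le2x_i$. Every proper principal submatrix of $\lambda I-A$ is positive definite with
nonpositive off-diagonal entries, and so has a nonnegative inverse. In particular, $G\le0$. For
$p\ne r$, the vector $d=(|G_{pp}|/x_p)\,x+Ge_p$ satisfies $d_p=0$ and $d_r\ge0$, while
$(\lambda I-A)d$ vanishes outside $\{p,r\}$. Hence $d\ge0$, that is,
$|G_{ip}|x_p\le|G_{pp}|x_i\le2x_i/g$. By Remark~\ref{rem_super}, the envelope for
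$\theta=(g/4)(b/2)^{2w}$ equals $x$, and Theorem~\ref{thm_weighted} applies.
\end{proof}

\section{Examples}
\label{sec_examples}

Both examples in this section are analytical.

\subsection{Example 1}
\label{sec_ex1}

The factor $n/g$ in Theorem~\ref{thm_jacobi} is already present in the data. Consider the
tridiagonal matrix with $A_{nn}=1/2$, with all other diagonal entries equal to $1/2-\gamma$, where
$0<\gamma\le1/2$, and with off-diagonal entries $b$. As $b\to0$, the gap $g$ at the largest
eigenvalue tends to $\gamma$, and $X_1=(b/\gamma)^{n-1}(1+o(1))$. If $A_{nn}$ is multiplied by
$1+u$, then in this limit $X_1$ is multiplied by $(1+u/(2\gamma))^{1-n}$. To first order, this is a
relative change of $(n-1)u/(2g)$.

\subsection{Example 2}
\label{sec_ex2}

Here a row that stays active carries a rounding error in one move across a distance
that a banded perturbation can only cover in two.

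\begin{thm}
\label{thm_sharp}
There is a $9\times9$ matrix satisfying {\rm(H1)} with $w=2$ and $\lambda=0$, such that $X_1=0$ and
$h_1(\eps)\le C\eps^2$ for all $0<\eps\le g/3$, and such that the following holds. For every
sufficiently small $u$, the rounding model admits a run of inverse iteration satisfying {\rm(H2)},
with $v^{(0)}=X$ and $\delta\le u$, in which
\begin{align*}
\lim_{t\to\infty}|v^{(t)}_1-X_1|\ge u/9 .
\end{align*}
Consequently, $\eps^{-2}$ cannot be replaced in Theorem~\ref{thm_band} by $\eps^{-a}$ with $a<2$,
and \eqref{eq_jacobi} does not hold for all five-diagonal matrices.
\end{thm}
\begin{proof}
Let $A$ be the symmetric matrix with zero diagonal whose nonzero entries above the diagonal are
\begin{align*}
A_{12}=2,\quad A_{13}=-1,\quad A_{24}=1,\quad A_{34}=2,\quad
A_{45}=A_{56}=A_{67}=3,\quad A_{78}=A_{79}=1 .
\end{align*}
The matrix in the statement is $A/8$. The scaling affects neither the choice of pivots nor the
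normalized iterates, so we work with $A$. Direct substitution shows that the null space of $A$ is
spanned by $X=(e_8-e_9)/\sqrt2$, and that $z=2e_2-e_3$ satisfies $Az=5e_1$.

Suppose that $E$ is symmetric, has bandwidth $4$, and has norm $O(\eps)$. Let $(\lambda',Y)$ be the
perturbed eigenpair, so that $\lambda'=O(\eps)$ and $\|Y-X\|=O(\eps)$. The supports of $z$ and $X$
are at distance $5$, and hence $z^TX=z^TEX=0$. Therefore
\begin{align*}
5Y_1=z^TAY=z^T(\lambda'I-E)(Y-X)=O(\eps^2).
\end{align*}

In exact elimination with zero shift, the first six pivot rows are $2,1,4,5,6,7$, and there are no
ties. Row~3 stays active throughout. It equals $\frac52e_4^T$ after step~1, $-\frac52e_6^T$ after
step~4, and $\frac56(e_8+e_9)^T$ after step~6. The same pivot rows are chosen for the shift
$\sigma=u$, if $u$ is small. In every iteration, we use this shift, and let all operations be exact
except the subtraction that produces the entry $(3,9)$ at step~6, whose result is multiplied by $1+u$.
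The run is then exact inverse iteration for the matrix
\begin{align*}
A'=A+\zeta\,e_3e_9^T,\qquad\zeta=\tfrac56u+O(u^2).
\end{align*}
Since $X^TA'=0$, zero is an eigenvalue of $A'$. For small $u$ it is simple, and the other eigenvalues
are bounded away from zero. Hence no pivot vanishes, and the iterates converge, up to sign, to the unit
null vector $v=X+O(u)$ of $A'$. Finally, $0=z^TA'v=5v_1-\zeta v_9$, and so
$|v_1|=u/(6\sqrt2)+O(u^2)\ge u/9$.

If Theorem~\ref{thm_band} held with $\eps^{-a}$, then for each fixed $\eps$ and all small $u$ we would
have $u/9\le Cu\,\eps^{2-a}$. For $a<2$, this is false when $\eps$ is small. Likewise,
\eqref{eq_jacobi} would imply that $v^{(t)}_1\to0$, because $\Omega_1=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BarlowDemmel}
J.~Barlow, J.~Demmel,
\emph{Computing accurate eigensystems of scaled diagonally dominant matrices},
SIAM J. Numer. Anal. 27 (1990), 762--791.

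\bibitem{Bohte}
Z.~Bohte,
\emph{Bounds for rounding errors in the Gaussian elimination for band systems},
J. Inst. Math. Appl. 16 (1975), 133--142.

\bibitem{DemmelVeselic}
J.~Demmel, K.~Veseli\'c,
\emph{Jacobi's method is more accurate than QR},
SIAM J. Matrix Anal. Appl. 13 (1992), 1204--1245.

\bibitem{DhillonParlett}
I.~S.~Dhillon, B.~N.~Parlett,
\emph{Orthogonal eigenvectors and relative gaps},
SIAM J. Matrix Anal. Appl. 25 (2004), 858--899.

\bibitem{GhadiriYang}
M.~Ghadiri, J.~Yang,
\emph{Entrywise approximate matrix inversion}, arXiv:2504.19054.

\bibitem{GolubWelsch}
G.~H.~Golub, J.~H.~Welsch,
\emph{Calculation of Gauss quadrature rules},
Math. Comp. 23 (1969), 221--230.

\bibitem{Higham90}
N.~J.~Higham,
\emph{Bounding the error in Gaussian elimination for tridiagonal systems},
SIAM J. Matrix Anal. Appl. 11 (1990), 521--530.

\bibitem{Higham}
N.~J.~Higham,
\emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

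\bibitem{Ipsen}
I.~C.~F.~Ipsen,
\emph{Computing an eigenvector with inverse iteration},
SIAM Rev. 39 (1997), 254--291.

\bibitem{Osipov}
A.~Osipov,
\emph{Evaluation of small elements of the eigenvectors of certain symmetric
tridiagonal matrices with high relative accuracy}, arXiv:1208.4906.

\bibitem{ParlettDhillon}
B.~N.~Parlett, I.~S.~Dhillon,
\emph{Fernando's solution to Wilkinson's problem: an application of double
factorization}, Linear Algebra Appl. 267 (1997), 247--279.

\bibitem{Rump}
S.~M.~Rump,
\emph{Theorems of Perron--Frobenius type for matrices without sign
restrictions}, Linear Algebra Appl. 266 (1997), 1--42.

\bibitem{ShenSerkh}
Z.~Shen, K.~Serkh,
\emph{On the evaluation of the eigendecomposition of the Airy integral
operator}, arXiv:2104.12958.

\bibitem{Skeel79}
R.~D.~Skeel,
\emph{Scaling for numerical stability in Gaussian elimination},
J. ACM 26 (1979), 494--526.

\bibitem{Skeel80}
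R.~D.~Skeel,
\emph{Iterative refinement implies numerical stability for Gaussian
elimination}, Math. Comp. 35 (1980), 817--832.

\bibitem{Wilkinson}
J.~H.~Wilkinson,
\emph{The Algebraic Eigenvalue Problem}, Clarendon Press, Oxford, 1965.

\end{thebibliography}

\end{document}
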